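\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Controllability of Fractional Hemivariational Inequalities]{Approximate Controllability of Fractional Hemivariational Inequalities of Heat Type: an Exact Criterion for Each Convex Growth Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

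\begin{abstract}
We study diffusion of time order $0<\alpha\le1$ on a bounded Lipschitz domain, with a multi-point nonlocal initial condition and a locally Lipschitz superpotential acting through a measure of dimension greater than $d-2$. Fix a convex growth bound and a linear space of bounded controls. We prove that all hemivariational inequalities obeying the bound are approximately controllable if and only if the adjoint problem has the unique continuation property for potentials of finite conjugate energy. The bound may grow arbitrarily fast, although in the Riemann--Liouville case it carries a weight at $t=0$. The nonlocal coefficients are unrestricted. For controls in a ball disjoint from the support of the measure, we deduce geometric criteria. On an interval, all superpotentials of all growth rates can be controlled exactly when the support is well ordered on each side of the actuator. For volume superpotentials on a compact set with connected complement, the condition is that the set carries no nonzero function of the energy space. In dimensions two and three, for any power growth $p>1$, it is that the set has empty interior.
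\end{abstract}
\keywords{Hemivariational inequalities; approximate controllability; Riemann--Liouville derivative; nonlocal conditions; unique continuation}
\subjclass[2020]{93B05, 35R11, 49J40, 35B60}
\maketitle

\section{\textbf{Introduction}}

Hemivariational inequalities describe constitutive laws that derive from nonconvex, nonsmooth superpotentials \cite{Pan}. Such a law often acts on only part of a body, such as its boundary, a system of membranes, or the solid phase of a porous medium. A fractional time derivative accounts for memory \cite{KST}, and a nonlocal initial condition ties the initial state to later measurements \cite{Deng}.

The basic control question is which property of the linear system makes the nonlinear one approximately controllable. The usual answer rests on the resolvent method (see \cite{Mah,LL}): approximate controllability of the linear system suffices when the nonlinearity is uniformly bounded. Gupta and Dabas \cite{GD} give a result of this form for Riemann--Liouville hemivariational inequalities in Hilbert space, under a smallness condition on the nonlocal coefficients. Their paper is our starting point. The recent Banach space theory of Jindal, Arora and Mohan \cite{JAM} also works with bounded or sublinear subdifferentials.

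More is known for the classical heat equation. Fabre, Puel and Zuazua \cite{FPZ} treat globally Lipschitz nonlinearities by using unique continuation with bounded potentials. Carleman estimates allow logarithmically superlinear terms in the interior \cite{FZ,CEM} and on the boundary \cite{FGGP}. Faster growth in the interior can destroy controllability \cite{FZ}. These works give sufficient conditions and counterexamples. Our aim is a condition that is both necessary and sufficient, for every convex growth rate.

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz open set, let $J=[0,b]$, and let $V$ be $H^1(\Omega)$ or $H^1_0(\Omega)$. Let $\mu$ be a finite Borel measure carried by a compact set $K\subset\overline\Omega$, such that
\begin{equation}\label{frost}
\mu(B_r(y))\le Cr^{d-2\vartheta}\qquad(0<r\le1,\ y\in\R^d)
\end{equation}
for some $0\le\vartheta<1$. Volume measure and surface measure qualify, as does every finite measure when $d=1$. We consider
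\begin{equation}\label{P}
\begin{cases}
\displaystyle\langle \mathrm D^\alpha x(t),v\rangle+\int_\Omega\nabla x\cdot\nabla v\dd y+\int_Kj^0(t,y,x;v)\dd\mu\ge\int_\Omega uv\dd y\quad\forall v\in V,\\[2mm]
\displaystyle I^{\varrho}x(t)|_{t=0}=x_0+\sum_{k=1}^mc_kx(t_k).
\end{cases}
\end{equation}
Here $0<\alpha\le1$, and $\mathrm D^\alpha$ is either the Riemann--Liouville derivative, with $\varrho=1-\alpha$, or the Caputo derivative, with $\varrho=0$. The times satisfy $0<t_1<\dots<t_m<b$, and the $c_k$ are arbitrary real numbers. The control $u$ ranges over a linear subspace $\mathcal U$ of $L^\infty(J\times\Omega)$, so both lumped and distributed controls are allowed.

For convex $\psi$, let $\mathcal J_\psi$ be the class of superpotentials with $|\partial j|\le C+\psi(|r|)$, up to the weights at $t=0$ specified in \eqref{growth}. Our main result is Theorem \ref{main}. It states that \eqref{P} is approximately controllable for every $j\in\mathcal J_\psi$ if and only if no nontrivial adjoint state of finite $\psi$-energy is invisible to the controls. For $\psi=0$ this is the linear unique continuation property. For linear $\psi$ it is unique continuation with bounded potentials, so the hypothesis used in \cite{FPZ} is also necessary. For superlinear $\psi$ the potentials are unbounded. No estimate of the control cost is required.

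Section \ref{app} decides the criterion in several cases where the controls act in a ball $\omega\subset\Omega\setminus K$.
\begin{itemize}
\item Let $d=1$ and $K=\operatorname{supp}\mu$. All the classes $\mathcal J_\psi$ are controllable exactly when no sequence in $K$ moves strictly monotonically towards $\omega$.
\item Let $\mu$ be volume measure on $K$, with $\Omega\setminus K$ connected. All the classes are controllable exactly when no nonzero function in $V$ vanishes outside $K$. Such a set $K$ can have almost the full volume of $\Omega$.
\item In the same situation with $d=2,3$, the class of growth $|r|^p$, $p>1$, is controllable exactly when $K$ has empty interior. For $d=3$ this condition is strictly weaker than the preceding one.
\end{itemize}
These statements concern whole classes of superpotentials, which may depend measurably on $(t,y)$. An individual superpotential may be controllable when its class is not. As in \cite{GD}, solutions need not be unique, and controllability means that some solution ends near the target.

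The energy we use is modelled on the existence criterion of Baras and Pierre \cite{BP} for equations with a convex source. The necessity proof is a test function argument with an even nonlinearity, as in \cite{FZ}. The main point is sufficiency, which we prove by a fixed point argument in the primal and dual variables together.

\section{\textbf{Preliminaries}}

Put $g_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ for $t>0$ and $g_\gamma(t)=0$ for $t\le0$. Then $I^\gamma$ denotes convolution with $g_\gamma$, and $I^0$ is the identity.

Let $\X=C(\overline\Omega)$ if $V=H^1(\Omega)$, and $\X=C_0(\Omega)$ if $V=H_0^1(\Omega)$. We use the following standard facts \cite{Dav,BH,AB}. The Neumann, respectively Dirichlet, heat semigroup $\mathcal T(s)$ is a compact $C_0$-semigroup of contractions on $\X$. Its generator $A$ satisfies $C_c^\infty(\Omega)\subset D(A)\subset V$. The eigenfunctions $e_n\in\X$ form an orthonormal basis of $L^2(\Omega)$ and span a dense subspace of $V$. The heat kernel $H$ is symmetric and continuous on $(0,\infty)\times\overline\Omega^2$, and
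\[
0\le H(s,y,y')\le C(1+s^{-d/2})e^{-c|y-y'|^2/s}.
\]
Summing over dyadic annuli and using \eqref{frost} gives
\begin{equation}\label{heat}
\int H(s,y,y')\dd\mu(y')\le C(1+s^{-\vartheta}).
\end{equation}
By \eqref{frost} and the trace theorem \cite[Section 7.2]{AH}, restriction of continuous functions extends to a bounded operator $V\to L^2(\mu)$. Values of $v\in V$ on $K$ are understood in this sense.

For $\alpha<1$ let $\Theta$ be the probability measure on $(0,\infty)$ with the Wright density, and for $\alpha=1$ let $\Theta=\delta_1$. Its moments are $\int\theta^a\dd\Theta=\Gamma(1+a)/\Gamma(1+\alpha a)$ for $a>-1$ (see \cite{ZJ}). Define
\[
\mathcal P(t)=\alpha t^{\alpha-1}\int\theta\,\mathcal T(t^\alpha\theta)\dd\Theta,\qquad
G(t,y,y')=\alpha t^{\alpha-1}\int\theta H(t^\alpha\theta,y,y')\dd\Theta,
\]
with $G=0$ for $t\le0$. By \eqref{heat},
\begin{equation}\label{kernel}
\int G(t,y,y')\dd\mu(y')\le Ct^{\beta-1}\quad(0<t\le b),\qquad\beta:=\alpha(1-\vartheta).
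\end{equation}
The same bound holds for Lebesgue measure.

Put $\mathcal S=\mathcal P$ in the Riemann--Liouville case and $\mathcal S(t)=\int\mathcal T(t^\alpha\theta)\dd\Theta$ in the Caputo case. Then $t^\varrho\mathcal S(t)$ is strongly continuous on $J$, and $\mathcal S(t)$ is compact for $t>0$. Both families act on each $e_n$ by Mittag-Leffler functions. Hence, for $v\in D(A)$,
\begin{equation}\label{res}
\mathcal Pv=g_\alpha v+I^\alpha\mathcal PAv,\qquad \mathcal Sv=g_{1-\varrho}v+I^\alpha\mathcal SAv.
\end{equation}

Write $Z=J\times K$ and $\m=\mathrm dt\otimes\mu$. For a measure $F$ on $J\times\overline\Omega$, set
\[
\mathcal GF(t,y)=\int G(t-s,y,y')\dd F(s,y').
\]
A control $u$ is identified with the measure $u\dd s\dd y'$. Throughout we fix a number $0\le\sigma<\beta$ and the weight $\varpi(t)=t^{-\varrho}(b/t)^\sigma$.

\begin{lem}\label{compact}
The map $\eta\mapsto t^\varrho\mathcal G(\varpi\eta\,\m)$ sends $L^\infty(\m)$ into $C(J;\X)$. It takes weak$^*$ convergent sequences to uniformly convergent ones. The same holds with Lebesgue measure in place of $\mu$.
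\end{lem}

\begin{proof}
The value at $(t,y)$ is $\int L_{t,y}\eta\dd\m$, where $L_{t,y}(s,y')=t^\varrho\varpi(s)G(t-s,y,y')$. It suffices to show that $(t,y)\mapsto L_{t,y}\in L^1(\m)$ is continuous, since its range is then compact. By \eqref{kernel} and $\varrho+\sigma<1$,
\begin{equation}\label{L}
\|L_{t,y}\|_{L^1(\m)}\le Ct^{\beta-\sigma}.
\end{equation}
This gives continuity at $t=0$. For $t\ge t_0>0$, discard the ranges $s<\delta$, $t-s<\delta$ and $\theta\notin[\delta,1/\delta]$. By \eqref{heat}, the error tends to zero uniformly as $\delta\to0$. What remains is continuous, because $H$ is uniformly continuous on compact sets.
\end{proof}

A \emph{superpotential} is a function $j:Z\times\R\to\R$ that is measurable in $(t,y)$ and locally Lipschitz in $r$. Its Clarke derivative $j^0(t,y,r;\pm1)$ is jointly measurable and upper semicontinuous in $r$. Its subdifferential is the interval $\partial j=[-j^0(\cdot;-1),\,j^0(\cdot;1)]$; see \cite{Cl}.

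\begin{Def}
A \emph{growth function} is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The class $\mathcal J_\psi$ consists of the superpotentials for which there is a constant $C_0$ with
\begin{equation}\label{growth}
|\partial j(t,y,r)|\le\varpi(t)\bigl(C_0+\psi(t^\varrho|r|)\bigr)\qquad(t>0,\ y\in K,\ r\in\R).
\end{equation}
\end{Def}

Every nondecreasing function is dominated by some $C_0+\psi$. So if $\varrho=0$, every $j$ with $\partial j$ bounded on bounded sets belongs to some $\mathcal J_\psi$. If $\varrho>0$, there is a further restriction as $t\to0$, where solutions are singular. In that case the time-independent bound $C(1+|r|^p)$ is covered when $(p-1)\varrho\le\sigma$.

\begin{Def}
Let $j\in\mathcal J_\psi$, $x_0\in\X$ and $u\in\mathcal U$. A function $x$ with $t^\varrho x\in C(J;\X)$ is a \emph{mild solution} of \eqref{P} if there is a measurable $\xi$, with $\xi\in\partial j(t,y,x)$ $\m$-a.e., such that
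\begin{equation}\label{mild}
x=\mathcal Sz+\mathcal Gu-\mathcal G(\xi\m),\qquad z=x_0+\sum_kc_kx(t_k).
\end{equation}
Fix $\Y=L^2(\Omega)$ or $\Y=\X$. Problem \eqref{P} is \emph{approximately controllable} if for all $x_0\in\X$, $x_1\in\Y$ and $\varepsilon>0$ there are $u\in\mathcal U$ and a mild solution with $\|x(b)-x_1\|_\Y\le\varepsilon$. It is \emph{$\psi$-controllable} if this holds for every $j\in\mathcal J_\psi$. It is \emph{universally controllable} if it is $\psi$-controllable for every $\psi$.
\end{Def}

Mild solutions satisfy the inequality \eqref{P}. Indeed, for $|\eta|\le1$, estimate \eqref{heat} gives $\|\mathcal T(s)(\eta\mu)\|_{L^2}^2\le C(1+s^{-\vartheta})$. Hence $\|\mathcal T(s)(\eta\mu)\|_V\le C(1+s^{-(1+\vartheta)/2})$ and $\|\mathcal P(t)(\eta\mu)\|_V\le Ct^{\beta/2-1}$. The other terms of \eqref{mild} are estimated in the same way, so $x\in L^1(J;V)$. For $v\in V$ we then have
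\begin{equation}\label{weak}
\int_\Omega xv=g_{1-\varrho}\int_\Omega zv+I^\alpha\Bigl[\int_\Omega(uv-\nabla x\cdot\nabla v)-\int_K\xi v\dd\mu\Bigr].
\end{equation}
This follows from \eqref{res} when $v=e_n$, and by density in general. Since $\mathrm D^\alpha x=\frac{\mathrm d}{\mathrm dt}I^{1-\alpha}(x-g_{1-\varrho}z)$ and $\xi v\le j^0(t,y,x;v)$, we obtain \eqref{P}.

We now introduce the adjoint problem. Elements of $\Y^*\subset\X^*$ are regarded as finite measures.

\begin{Def}
For $(h,f,q)\in L^1(\m)\times\Y^*\times\X^*$ put
\begin{equation}\label{nu}
\nu=t^\varrho h\,\m+\delta_b\otimes f+\sum_kc_k\,\delta_{t_k}\otimes q,\qquad
\phi(s,y')=\int G(t-s,y,y')\dd\nu(t,y).
\end{equation}
We call $(h,f,q)$ an \emph{adjoint triple}, with state $\phi$, if
\begin{equation}\label{q}
\langle q,z\rangle=\int\mathcal Sz\dd\nu\qquad\text{for all }z\in\X.
\end{equation}
The triple is \emph{invisible} if, in addition, $\int_{J\times\Omega}\phi u=0$ for all $u\in\mathcal U$.
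\end{Def}

By \eqref{L}, the integral defining $\phi$ converges absolutely almost everywhere, both for Lebesgue measure and for $\m$. Moreover $\phi\in L^1(J\times\Omega)$ and $\varpi\phi\in L^1(\m)$. Formally, $\phi$ solves the backward equation with final datum $f$ and potential $(t^\varrho h/\phi)\mu$, and \eqref{q} is the adjoint of the nonlocal condition. Integrating \eqref{mild} against $\nu$ gives Green's formula
\begin{equation}\label{green}
\langle f,x(b)\rangle=\langle q,x_0\rangle+\int_{J\times\Omega}\phi u-\int_Z(t^\varrho xh+\xi\phi)\dd\m.
\end{equation}

For $h,w\in L^1(\m)$ define the \emph{energy}
\[
\mathcal E_\psi(h,w)=\int_Z\sup_{r\ge0}\bigl(r|h|-\psi(r)|w|\bigr)\dd\m\in[0,\infty].
\]
Finite energy forces $h=0$ a.e.\ on $\{w=0\}$. For $\psi=0$ it means $h=0$, and for $\psi(r)=\Lambda r$ it means $|h|\le\Lambda|w|$. For $\psi(r)=\Lambda r^p$ with $\Lambda>0$ and $p>1$, it means $\int|h|^{p'}|w|^{1-p'}\dd\m<\infty$, where $p'=p/(p-1)$.

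\section{\textbf{Existence of Mild Solution}}

A prescribed control need not produce a solution. Superlinear terms can cause blow-up, and the nonlocal condition can be resonant. We therefore construct the solution and the control together. In this section we do so in abstract form.

Let $\F$ be a finite-dimensional normed space and put $\E=C(Z)\times\Y\times\F$. The three components will be the weighted state on $Z$, the terminal error, and the resonant part of the nonlocal condition. Fix a growth function $\psi$ and a linear subspace $\mathcal V\subset\E$.

\begin{Ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(H1)] $\mathcal N:L^\infty(\m)\to\E$ is linear and takes weak$^*$ convergent sequences to norm convergent ones. For $\ell\in\E^*$, let $w_\ell\in L^1(\m)$ be defined by $\ell(\mathcal N\eta)=\int w_\ell\eta\dd\m$.
\item[(H2)] $\mathcal F(\zeta,r)=[F_-(\zeta,r),F_+(\zeta,r)]$ is a nonempty interval for $\zeta\in Z$ and $r\in\R$. The functions $F_+$ and $-F_-$ are jointly measurable and upper semicontinuous in $r$, and $|F_\pm|\le C_0+\psi(|r|)$.
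\item[(H3)] If $\ell=(h\m,f,\gamma)\in\E^*$ vanishes on $\mathcal V$, with $h\in L^1(\m)$ and $\mathcal E_\psi(h,w_\ell)<\infty$, then $\ell=0$.
\end{enumerate}
\end{Ass}

The function $w_\ell$ exists by the Radon--Nikodym theorem. By (H1), $\mathcal N$ is compact. Hence $w_{\ell_n}\to w_\ell$ in $L^1(\m)$ whenever $\ell_n\to\ell$ weakly$^*$.

\begin{theorem}\label{abstract}
Suppose that Assumption \ref{ass} holds. For every $\mathbf e\in\E$ and $\varepsilon>0$ there are $v\in\mathcal V$ and $\eta\in L^\infty(\m)$ such that $(X,Y,Q)=\mathbf e+v-\mathcal N\eta$ satisfies
\[
\eta\in\mathcal F(\cdot,X)\quad\m\text{-a.e.},\qquad\|Y\|\le\varepsilon,\qquad Q=0.
\]
\end{theorem}

Step 1 below adapts the coercivity argument of \cite{FPZ}. In Steps 2--4 the dual variable plays the part of the price vector in Debreu's equilibrium proof \cite{Deb}.

\begin{proof}
Choose a dense sequence $(v_i)$ in $\mathcal V$ and put $\mathcal V_n=n\operatorname{conv}\{\pm v_1,\dots,\pm v_n\}$. For $\ell=(h\m,f,\gamma)$ define the truncated energy
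\[
\mathcal E^n(\ell)=\int_Z\max_{|r|\le n}\bigl(rh-\psi(|r|)|w_\ell|\bigr)\dd\m\ge0.
\]

\textbf{Step 1:} \emph{There is an $n$ such that every $\ell=(h\m,f,\gamma)$ with $h\in L^1(\m)$ satisfies}
\begin{equation}\label{obs}
|\ell(\mathbf e)|+C_0\|w_\ell\|_1\le\mathcal E^n(\ell)+\varepsilon\|f\|+\max_{\mathcal V_n}\ell.
\end{equation}

Suppose that for each $n$ some $\ell_n$ violates \eqref{obs}. Both sides are positively homogeneous, so we may assume $\|h_n\|_1+\|f_n\|+\|\gamma_n\|=1$. The left side is then at most a constant $C_1$, and so is each term on the right. Since $\E$ is separable, a subsequence converges weakly$^*$ to some $\ell=(\lambda,f,\gamma)$, where $\lambda$ is a measure on $Z$. For $n\ge i$ we have $|\ell_n(v_i)|\le C_1/n$, so $\ell$ vanishes on $\mathcal V$.

For $r\in C(Z)$, the bound $\mathcal E^n(\ell_n)\le C_1$ gives in the limit
\[
\int r\dd\lambda-\int\psi(|r|)|w_\ell|\dd\m\le C_1.
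\]
This extends to bounded Borel functions $r$, by bounded approximation almost everywhere for $|\lambda|+\m$. Taking for $r$ all multiples of the indicator of an $\m$-null set shows that $\lambda=h\m$ with $h\in L^1(\m)$. Next let $r(\zeta)$ maximize $rh(\zeta)-\psi(|r|)|w_\ell(\zeta)|$ over a finite set of rationals containing $0$, and let this set increase to $\mathbb Q$. Monotone convergence gives $\mathcal E_\psi(h,w_\ell)\le C_1$. By (H3), $\ell=0$.

Consequently $\gamma_n\to0$, $\|w_{\ell_n}\|_1\to0$, and the left side of \eqref{obs} tends to zero. For fixed $R>0$ and $n\ge R$,
\[
R\|h_n\|_1\le C_1+\psi(R)\|w_{\ell_n}\|_1.
\]
As $R$ is arbitrary, $\|h_n\|_1\to0$, and therefore $\|f_n\|\to1$. The right side of \eqref{obs} thus has lower limit at least $\varepsilon$, a contradiction.

\textbf{Step 2:} \emph{Definition of a multivalued map.}

Fix $n$ as in Step 1. Let $C_2$ bound the norm of the first component of $\mathbf e+v-\mathcal N\eta$ for $v\in\mathcal V_n$ and $\|\eta\|_\infty\le C_0+\psi(n)$. Let $\mathcal D$ be the set of all $(\eta,v,h,f,\gamma)$ with
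\[
\|\eta\|_\infty\le C_0+\psi(n),\quad v\in\mathcal V_n,\quad\|h\|_\infty\le C_2+n,\quad\|f\|_{\Y^*}\le1,\quad\|\gamma\|_{\F^*}\le1.
\]
We use the weak$^*$ topologies for $\eta$, $h$ and $f$. Then $\mathcal D$ is convex, compact and metrizable.

Given a point of $\mathcal D$, put $(X,Y,Q)=\mathbf e+v-\mathcal N\eta$ and $\ell=(h\m,f,\gamma)$. Let $\bar X(\zeta)$ be the unique minimizer on $[-n,n]$ of the strictly convex function
\[
r\longmapsto\tfrac12(r-X(\zeta))^2+\psi(|r|)|w_\ell(\zeta)|.
\]
It depends continuously on the pair $(X(\zeta),w_\ell(\zeta))$. By convexity, its optimality condition says that
\begin{equation}\label{prox}
\bar X\ \text{ maximizes }\ r\longmapsto r(X-\bar X)-\psi(|r|)|w_\ell|\ \text{ on }[-n,n].
\end{equation}
Let $\Phi(\eta,v,h,f,\gamma)$ be the set of all $(\eta',v',h',f',\gamma')\in\mathcal D$ such that
\begin{itemize}
\item $\eta'\in\mathcal F(\cdot,\bar X)$ and $h'=X-\bar X$, $\m$-a.e.;
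\item $v'$ minimizes $\ell$ on $\mathcal V_n$;
\item $f'$ maximizes $\langle f',Y\rangle-\varepsilon\|f'\|$ on the unit ball of $\Y^*$;
\item $\gamma'$ maximizes $\langle\gamma',Q\rangle$ on the unit ball of $\F^*$.
\end{itemize}
This set is convex. It is nonempty, because $F_+(\cdot,\bar X)$ is a measurable selection and the functions being maximized are upper semicontinuous on compact sets.

\textbf{Step 3:} \emph{$\Phi$ has a closed graph.}

Consider a convergent sequence in the graph, indexed by $i$. By (H1), $(X_i,Y_i,Q_i)$ converges in norm and $w_{\ell_i}$ converges in $L^1(\m)$. Along a subsequence, $\bar X_i\to\bar X$ almost everywhere. Hence $h'=X-\bar X$. For every Borel set $B\subset Z$, Fatou's lemma and (H2) give
\[
\int_B\eta'\dd\m\le\limsup_i\int_BF_+(\cdot,\bar X_i)\dd\m\le\int_BF_+(\cdot,\bar X)\dd\m.
\]
The corresponding lower bound holds with $F_-$, so $\eta'\in\mathcal F(\cdot,\bar X)$. The three extremal conditions also pass to the limit. Indeed, the functions being optimized converge uniformly on their domains, and the norm of $\Y^*$ is weak$^*$ lower semicontinuous.

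\textbf{Step 4:} \emph{A fixed point solves the problem.}

A self-map of a compact convex subset of a locally convex space, with closed graph and nonempty convex values, has a fixed point \cite{Gl}. At a fixed point of $\Phi$ we have $h=X-\bar X$. The choice of $f$ and $\gamma$ then gives
\[
\ell(X,Y,Q)=\int h\bar X\dd\m+\|h\|_2^2+\varepsilon\|f\|+(\|Y\|-\varepsilon)_++\|Q\|.
\]
On the other hand, the choice of $v$ and $\eta$ gives
\[
\ell(\mathbf e+v-\mathcal N\eta)\le|\ell(\mathbf e)|-\max_{\mathcal V_n}\ell+C_0\|w_\ell\|_1+\int\psi(|\bar X|)|w_\ell|\dd\m.
\]
The two left sides are equal. By \eqref{prox}, $\int(h\bar X-\psi(|\bar X|)|w_\ell|)\dd\m=\mathcal E^n(\ell)$. Comparing and using \eqref{obs}, we find
\[
\|h\|_2^2+(\|Y\|-\varepsilon)_++\|Q\|\le0.
\]
Thus $X=\bar X$ almost everywhere, $\|Y\|\le\varepsilon$ and $Q=0$.
\end{proof}

\section{\textbf{Approximate Controllability Results}}

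\begin{theorem}\label{main}
Let $\mu$ satisfy \eqref{frost}, let $\mathcal U$ be a linear subspace of $L^\infty(J\times\Omega)$, and let $c_1,\dots,c_m\in\R$. For each growth function $\psi$, the following are equivalent.
\begin{enumerate}
\item[(i)] Problem \eqref{P} is approximately controllable for every $j\in\mathcal J_\psi$.
\item[(ii)] The only invisible adjoint triple with $\mathcal E_\psi(h,\varpi\phi)<\infty$ is $(0,0,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{(i) implies (ii).}

Suppose that $(h,f,q)\ne0$ is invisible and has finite energy. For $C_0\ge0$, define $j\in\mathcal J_\psi$ by
\[
j(t,y,r)=\varpi(t)\sgn\phi(t,y)\int_0^r\bigl(C_0+\psi(t^\varrho|s|)\bigr)\dd s.
\]
By \eqref{green}, every mild solution for every control satisfies
\begin{equation}\label{half}
\langle f,x(b)\rangle\le\langle q,x_0\rangle+\mathcal E_\psi(h,\varpi\phi)-C_0\|\varpi\phi\|_{L^1(\m)}.
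\end{equation}
If $f\ne0$, the final states lie in a closed half-space of $\Y$. If $f=0$ and $\phi$ is not $\m$-a.e.\ zero, then \eqref{half} is impossible for large $C_0$. In the remaining case finite energy gives $h=0$, so $q\neq0$, and \eqref{half} is impossible when $\langle q,x_0\rangle<0$. In each case (i) fails.

\textbf{Step 2:} \emph{Reduction to Theorem \ref{abstract}.}

Assume (ii), and fix $j\in\mathcal J_\psi$, $x_0$, $x_1$ and $\varepsilon$. The operator $M=\sum_kc_k\mathcal S(t_k)$ is compact on $\X$ and diagonal in the basis $(e_n)$. So $\F=\ker(I-M)$ is spanned by finitely many $e_n$. Let $\Pi$ be the orthogonal projection onto $\F$. By the Fredholm alternative, $\mathcal O=(I-M+\Pi)^{-1}$ is bounded on $\X$, and
\begin{equation}\label{O}
\mathcal O(I-M)=(I-M)\mathcal O=I-\Pi,\qquad\Pi(I-M)=0.
\end{equation}
For $D\in\X$ and $x$ with $t^\varrho x\in C(J;\X)$, define elements of $\E$ by
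\begin{gather*}
\iota x=(t^\varrho x|_Z,\,x(b),\,0),\qquad\mathcal RD=\iota(\mathcal S\mathcal OD)+(0,0,\Pi D),\\
\mathcal Bx=\iota x+\mathcal R\sum_kc_kx(t_k).
\end{gather*}
We take
\begin{gather*}
\mathcal V=\{\mathcal B\mathcal Gu+\iota(\mathcal Sz_0):u\in\mathcal U,\ z_0\in\F\},\qquad\mathcal N\eta=\mathcal B\mathcal G(\varpi\eta\,\m),\\
\mathbf e=\mathcal Rx_0-(0,x_1,0),\qquad\mathcal F(t,y,r)=\varpi(t)^{-1}\partial j(t,y,t^{-\varrho}r),
\end{gather*}
with $\mathcal F=\{0\}$ at $t=0$. Then (H1) follows from Lemma \ref{compact}, and (H2) from \eqref{growth}.

\textbf{Step 3:} \emph{Verification of (H3).}

Let $\ell=(h\m,f,\gamma)$ vanish on $\mathcal V$ and have finite energy. Put $q=\ell\circ\mathcal R\in\X^*$, and define $\nu$ and $\phi$ by \eqref{nu}. Then $\ell(\mathcal Bx)=\int x\dd\nu$. Hence $w_\ell=\varpi\phi$, and $\int\phi u=0$ for all $u\in\mathcal U$.

For $z\in\X$, \eqref{O} gives $\mathcal R(z-Mz)=\iota(\mathcal Sz)-\iota(\mathcal S\Pi z)$. The last term lies in $\mathcal V$. Therefore
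\[
\langle q,z\rangle=\ell\bigl(\iota(\mathcal Sz)+\mathcal RMz\bigr)=\ell(\mathcal B\mathcal Sz)=\int\mathcal Sz\dd\nu.
\]
So $(h,f,q)$ is an invisible adjoint triple of finite energy, and it vanishes by (ii). Then $\gamma\circ\Pi=q=0$, so $\ell=0$.

\textbf{Step 4:} \emph{Conclusion.}

Theorem \ref{abstract} provides $u$, $z_0$ and $\eta$. Put
\begin{gather*}
\xi=\varpi\eta,\qquad x'=\mathcal Gu-\mathcal G(\xi\m),\qquad D=x_0+\sum_kc_kx'(t_k),\\
z=\mathcal OD+z_0,\qquad x=\mathcal Sz+x'.
\end{gather*}
Then $(X,Y,Q)=(t^\varrho x|_Z,\,x(b)-x_1,\,\Pi D)$. Thus $\xi\in\partial j(t,y,x)$ and $\|x(b)-x_1\|_\Y\le\varepsilon$. Finally, $\Pi D=0$ and \eqref{O} give $(I-M)z=D$. This is the nonlocal condition in \eqref{mild}.
\end{proof}

\begin{cor}\label{univ}
Problem \eqref{P} is universally controllable if and only if the only invisible adjoint triple with $h=0$ $\m$-a.e.\ on $\{\phi=0\}$ is $(0,0,0)$.
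\end{cor}

\begin{proof}
It suffices to show that if $h,w\in L^1$ and $h=0$ a.e.\ on $\{w=0\}$, then $\mathcal E_\psi(h,w)<\infty$ for some $\psi$. The function $|h/w|$ is integrable for the finite measure $|w|\m$. By de la Vall\'ee Poussin's theorem, there is a superlinear growth function $\Psi$ with $\int\Psi(|h/w|)|w|\dd\m<\infty$. Take for $\psi$ the convex conjugate of $\Psi$ and apply Young's inequality.
\end{proof}

We next express these conditions geometrically. The following assumption is in force for the rest of the paper.

\begin{Ass}\label{omega}
$\omega\subset\Omega\setminus K$ is an open ball, and $C_c^\infty((0,b)\times\omega)\subset\mathcal U\subset L^\infty(J\times\omega)$.
\end{Ass}

Invisibility now means that $\phi=0$ a.e.\ on $J\times\omega$. For a closed set $E\subset K$, let $U_E$ be the component of $\Omega\setminus E$ that contains $\omega$. We call a Borel set $E'\subset K$ \emph{exposed to} an open set $U\subset\Omega$ if every $v\in V$ that vanishes a.e.\ in $U$ also vanishes $\mu$-a.e.\ on $E'$. Conditions of this kind are familiar from approximation by solutions of elliptic equations; see \cite[Chapter 11]{AH}.

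Let $\tilde\phi$ and $\tilde\nu$ be the images of $\phi$ and $\nu$ under the time reversal $\tau=b-t$. By \eqref{res}, for $v\in D(A)$ and almost every $\tau$,
\begin{equation}\label{adj}
\langle\tilde\phi(\tau),v\rangle=I^\alpha\langle\tilde\phi,Av\rangle(\tau)+\int g_\alpha(\tau-s)v(y)\dd\tilde\nu(s,y).
\end{equation}

Unique continuation for time-fractional diffusion is proved in \cite{JLLY} under homogeneous boundary conditions, and in \cite{LY} in one dimension. We need a local form that allows impulses, so we include a proof.

\begin{lem}\label{ucp}
Let $(h,f,q)$ be an invisible adjoint triple, and let $E\subset K$ be closed. If $h=0$ outside $J\times E$, then $\phi=0$ a.e.\ on $J\times U_E$. If $h=0$, then $f=q=0$.
\end{lem}

\begin{proof}
We use twice the following consequence of the Phragm\'en--Lindel\"of theorem: an entire function of exponential type that is bounded on both coordinate axes is constant.

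\textbf{Step 1:} \emph{Reduction to one space variable.}

Over $U_E$, the measure $\tilde\nu$ has the form $\sum_{i=0}^m\delta_{s_i}\otimes f_i$ with $0=s_0<\dots<s_m<s_{m+1}:=b$. Since $U_E$ is connected and contains $\omega$, it suffices to prove the following statement. If $\tilde\phi=0$ on $J\times B_{2\rho}(y_0)$ and $\overline{B_R(y_0)}\subset U_E$, where $R>2\rho$, then $\tilde\phi=0$ on $J\times B_R(y_0)$.

By \eqref{adj}, the $f_i$ vanish on $B_{2\rho}(y_0)$. After mollifying in $y$, we may assume that $\tilde\phi\in L^1(J;C^2(\overline{B_R(y_0)}))$, that the $f_i$ are smooth, and that all these functions vanish on $B_\rho(y_0)$. For a spherical harmonic $\mathcal Y$, put
\[
v(\tau,r)=r^{(d-1)/2}\int_{\mathbb S^{d-1}}\tilde\phi(\tau,y_0+r\theta)\mathcal Y(\theta)\dd\theta,
\]
and define $a_i(r)$ from $f_i$ in the same way. For $d=1$ these are the even and odd parts. With $\mathcal L=\partial_r^2-c/r^2$ for a suitable constant $c$, equation \eqref{adj} becomes
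\[
v=I^\alpha\mathcal Lv+\sum_ig_\alpha(\tau-s_i)a_i.
\]
We show by induction on $i$ that $a_i=0$ and that $v=0$ for $\tau<s_{i+1}$. After a translation in time, each step has the form $v=I^\alpha\mathcal Lv+g_\alpha a$ on an interval $(0,\tau_*)$, with zero Cauchy data at $r=\rho$.

\textbf{Step 2:} \emph{The impulse $a$ vanishes.}

Put $\hat v(\lambda,r)=\int_0^{\tau_*}e^{-\lambda\tau}v\dd\tau$ for $\lambda\ge1$. Since $g_\alpha$ is nonincreasing on $(0,\infty)$,
\[
\int_{\tau_*}^\infty e^{-\lambda\tau}g_\alpha(\tau-s)\dd\tau\le\lambda^{-\alpha}e^{-\lambda\tau_*}\qquad(0\le s\le\tau_*).
\]
Hence $(\lambda^\alpha-\mathcal L)\hat v=a+O(e^{-\lambda\tau_*})$, uniformly on $[\rho,R]$.

For $\kappa\in\mathbb C$, the solution of $(\kappa^2-\mathcal L)\Xi=F$ with zero Cauchy data at $\rho$ satisfies
\[
\Xi(r)=\int_\rho^r\frac{\sinh\kappa(r-r')}{\kappa}\Bigl(\frac{c\,\Xi(r')}{r'^2}-F(r')\Bigr)\dd r'.
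\]
Gronwall's lemma gives $|\Xi|\le Ce^{R|\operatorname{Re}\kappa|}\|F\|_\infty$. Let $\Xi(\kappa,r)$ be the solution for $F=a$. It is entire and even in $\kappa$, of exponential type, and bounded on the imaginary axis. Moreover
\begin{equation}\label{lap}
|\hat v(\lambda,r)-\Xi(\lambda^{\alpha/2},r)|\le C\exp(R\lambda^{\alpha/2}-\lambda\tau_*).
\end{equation}
As $\hat v$ is bounded, $\Xi(\cdot,r)$ is also bounded on the real axis. So $\Xi$ does not depend on $\kappa$, and its equation forces $\Xi=0$ and $a=0$.

\textbf{Step 3:} \emph{The function $v$ vanishes.}

Fix $\tau'<\tau_*$ and $r$. The entire function
\[
\lambda\longmapsto\int_0^{\tau'}e^{\lambda(\tau'-\tau)}v\dd\tau=e^{\lambda\tau'}\hat v-\int_{\tau'}^{\tau_*}e^{\lambda(\tau'-\tau)}v\dd\tau
\]
has exponential type. It is bounded for $\operatorname{Re}\lambda\le0$ and, by \eqref{lap}, on the positive axis. It tends to zero as $\lambda\to-\infty$, so it vanishes identically. Thus $v=0$ on $(0,\tau_*)$, which completes the induction and proves the first assertion.

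If $h=0$, take $E=\emptyset$, so that $\phi=0$ a.e.\ on $J\times\Omega$. Then \eqref{adj} and the density of $D(A)$ in $\X$ show successively that each impulse of $\tilde\nu$ vanishes. Hence $f=0$ and $\nu=0$, and \eqref{q} gives $q=0$.
\end{proof}

For $\chi\in C_c^\infty(0,b)$, put $\phi_\chi=\int\chi\tilde\phi\dd\tau$. The bounded function $\chi_1=-(I^{1-\alpha})^*\chi'$ satisfies $(I^\alpha)^*\chi_1=\chi$. Multiplying \eqref{adj} by $\chi_1$ and integrating gives
\begin{equation}\label{avg}
\langle\phi_\chi,Av\rangle=\int\chi_1\langle\tilde\phi,v\rangle\dd\tau-\int\chi(s)v(y)\dd\tilde\nu\qquad(v\in D(A)).
\end{equation}

\begin{lem}\label{trace}
Let $\phi$ be the state of an adjoint triple. If $\phi=0$ a.e.\ on $J\times U$ and $E'$ is exposed to $U$, then $\phi=0$ $\m$-a.e.\ on $J\times E'$.
\end{lem}

\begin{proof}
The function $\phi_\chi$ need not belong to $V$, so we truncate it, as is usual for measure data \cite{BG}. Let $v_\delta=\mathcal T(\delta)\phi_\chi\in D(A)$. By \eqref{avg}, $|\langle Av_\delta,v\rangle|\le C\|v\|_\infty$ for $v\in\X$. Hence $\|Av_\delta\|_{L^1}\le C$. With $T(r)=\max(-1,\min(r,1))$, we obtain
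\[
\int_\Omega|\nabla T(v_\delta)|^2=-\int_\Omega T(v_\delta)Av_\delta\le C.
\]

The function $v_\delta$ is given by the same kernel formula as $\phi_\chi$, with $H(s+\delta,\cdot,\cdot)$ in place of $H(s,\cdot,\cdot)$. By \eqref{heat} and dominated convergence, $v_\delta\to\phi_\chi$ both in $L^1(\Omega)$ and in $L^1(\mu)$. So $T(v_\delta)$ converges weakly in $V$ to $T(\phi_\chi)$, and the trace of this limit equals $T(\phi_\chi)$ $\mu$-a.e. The limit vanishes a.e.\ in $U$. Therefore $\phi_\chi=0$ $\mu$-a.e.\ on $E'$. It remains to let $\chi$ run through a countable dense family.
\end{proof}

\begin{theorem}\label{geo}
Suppose that Assumption \ref{omega} and the following condition hold.
\begin{enumerate}
\item[(G)] For every nonempty closed set $E\subset K$, there is an open ball $B$ such that $E\cap B$ is nonempty and exposed to $U_E$.
\end{enumerate}
Then \eqref{P} is universally controllable.
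\end{theorem}

\begin{proof}
Let $(h,f,q)$ be invisible, with $h=0$ a.e.\ on $\{\phi=0\}$. Let $E$ be the support of the measure $(\int_J|h|\dd t)\mu$. By Lemma \ref{ucp}, $\phi=0$ on $J\times U_E$. Suppose that $E\ne\emptyset$, and choose $B$ by (G). By Lemma \ref{trace}, $\phi$ vanishes $\m$-a.e.\ on $J\times(E\cap B)$, and so does $h$. This contradicts the definition of $E$. Hence $h=0$, and Lemma \ref{ucp} gives $f=q=0$. Now apply Corollary \ref{univ}.
\end{proof}

In the opposite direction, a single stationary function obstructs controllability for every choice of the $c_k$.

\begin{theorem}\label{obstr}
Suppose that Assumption \ref{omega} holds. Let $W\in V$ be nonnegative, nonzero and equal to zero on $\omega$. Let $a\in L^1(\mu)$ vanish $\mu$-a.e.\ on $\{W=0\}$, and assume that
\[
\int_\Omega\nabla W\cdot\nabla v=\int_Kav\dd\mu\qquad(v\in V\cap\X).
\]
Then the quantity $C_W=\int_K\sup_{r\ge0}(r|a|-\psi(r)W)\dd\mu$ is finite for some growth function $\psi$. For every such $\psi$, problem \eqref{P} is not $\psi$-controllable.
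\end{theorem}

\begin{proof}
The existence of $\psi$ follows as in Corollary \ref{univ}. Put
\begin{gather*}
b_0=1-\sum_kc_kg_{1-\varrho}(t_k),\qquad b_1=g_{1-\varrho}(b)>0,\\
\chi(t)=b_0g_\alpha(b-t)+b_1\sum_kc_kg_\alpha(t_k-t).
\end{gather*}
Take $j\in\mathcal J_\psi$ with $\partial_rj=t^{-\varrho}\psi(t^\varrho|r|)\sgn\chi(t)$. For any mild solution, \eqref{weak} with $v=W$ reads
\[
\int_\Omega x(t)W=g_{1-\varrho}(t)\int_\Omega zW-I^\alpha D(t),\qquad D=\int_K(ax+\xi W)\dd\mu.
\]
Both sides are continuous on $(0,b]$. Multiply this identity at $t=b$ by $b_0$, multiply it at $t=t_k$ by $b_1c_k$, and add. By the nonlocal condition, the terms containing $z$ cancel. We obtain
\[
b_0\int_\Omega x(b)W=b_1\int_\Omega x_0W-\int_J\chi D\dd t\le b_1\int_\Omega x_0W+C_W\int_Jt^{-\varrho}|\chi|\dd t.
\]
If $b_0\ne0$, the final states lie in a closed half-space. If $b_0=0$, no mild solution exists when $\int_\Omega x_0W$ is sufficiently negative.
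\end{proof}

\section{\textbf{Application}}\label{app}

Assumption \ref{omega} remains in force. The conclusions below hold for all $\alpha\in(0,1]$, $b>0$ and $c_k\in\R$, and for either choice of the derivative, of $V$ and of $\Y$.

\begin{theorem}[A rod]\label{rod}
Let $\Omega=(0,\pi)$, let $\mu$ be a finite measure on $[0,\pi]$, and let $K=\operatorname{supp}\mu$. Then \eqref{P} is universally controllable if and only if $K$ contains no strictly decreasing infinite sequence to the right of $\omega$, and no strictly increasing one to the left of $\omega$.
\end{theorem}

\begin{proof}
Assume the order condition, and let $E\subset K$ be closed and nonempty. By symmetry, we may suppose that $E$ has points to the right of $\omega$. The least of them is isolated in $E$ and is an endpoint of $U_E$. It is exposed to $U_E$ because functions in $V$ are continuous. So (G) holds, and Theorem \ref{geo} applies.

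Conversely, let $y_n\in K$ decrease strictly to $y_*$ on the right of $\omega$; the other case is symmetric. Choose $c\in(y_3,y_2)$. Then $\mu([c,\pi))>0$, and $\mu((y_*,y))>0$ for every $y>y_*$. Define $W$ by
\[
W=0\ \text{ on }[0,y_*],\qquad -W''=a\mu,\qquad a=\kappa\mathbf 1_{[c,\pi)}-\mathbf 1_{(y_*,c)}.
\]
Choose $\kappa>0$ so that $W'(\pi-)=0$ in the Neumann case, and $W(\pi)=0$ in the Dirichlet case. The function $W$ is positive on $(y_*,c]$ and concave on $[c,\pi]$. The condition at $\pi$ then makes it positive on $(y_*,\pi)$. Theorem \ref{obstr} applies.
\end{proof}

For instance, let $K=\{1\}\cup\{1+1/n:n\ge1\}$. This rod is universally controllable from every interval in $(2,\pi)$, and from no interval in $(0,1)$.

\begin{theorem}[A porous solid]\label{porous}
Let $d\ge2$, let $\mu$ be Lebesgue measure on a compact set $K\subset\overline\Omega$, and suppose that $\Omega\setminus K$ is connected. Put $V_K=\{v\in V:v=0\text{ a.e.\ on }\Omega\setminus K\}$.
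\begin{enumerate}
\item[(a)] Problem \eqref{P} is universally controllable if and only if $V_K=\{0\}$.
\item[(b)] Let $d\in\{2,3\}$ and $\psi(r)=\Lambda r^p$, with $\Lambda>0$ and $p>1$. Then \eqref{P} is $\psi$-controllable if and only if $K$ has empty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every $U_E$ contains $\Omega\setminus K$, so $V_K=\{0\}$ implies (G). Suppose now that $V_K\neq\{0\}$. Let $\zeta\in V_K$ solve
\[
\int_\Omega(\nabla\zeta\cdot\nabla v+\zeta v)=\int_\Omega v\qquad(v\in V_K).
\]
Testing with $\zeta_-$ and $(\zeta-1)_+$ gives $0\le\zeta\le1$. Testing with $|v|$, for some nonzero $v\in V_K$, gives $\zeta\ne0$. For $v\in V\cap\X$, testing with $\zeta v$ gives
\[
\int_\Omega\nabla(\zeta^2)\cdot\nabla v=\int_\Omega av,\qquad a=2\zeta(1-\zeta)-2|\nabla\zeta|^2.
\]
The function $a$ is integrable and vanishes a.e.\ on $\{\zeta=0\}$. Theorem \ref{obstr} applies with $W=\zeta^2$.

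(b) Suppose that $K$ contains a ball. Take a nonzero smooth function $\zeta\ge0$ with compact support in that ball, and an integer $n\ge2p'$. Put $W=\zeta^n$ and $a=-\Delta W$. Then $|a|^{p'}W^{1-p'}\le C\zeta^{n-2p'}$, so $C_W<\infty$ and Theorem \ref{obstr} applies.

Suppose next that $K$ has empty interior. Let $(h,f,q)$ be an invisible adjoint triple of finite energy, and put $w=\varpi\phi$. By Lemma \ref{ucp}, $\phi=0$ on $J\times(\Omega\setminus K)$.

We first improve the integrability of $h$. For $r>1$ close to $1$, the Gaussian bound gives $\|G(t,y,\cdot)\|_{L^r}\le Ct^{\beta_r-1}$, where $\beta_r=\alpha(1-d/(2r'))>\sigma$. As in \eqref{L}, it follows that $\int_J|w|\dd t\in L^r(\Omega)$. By H\"older's inequality,
\[
\int_J|h|\dd t\le\Bigl(\int_J|h|^{p'}|w|^{1-p'}\dd t\Bigr)^{1/p'}\Bigl(\int_J|w|\dd t\Bigr)^{1/p}\in L^s(K),\qquad\frac1s=\frac1{p'}+\frac1{pr}.
\]
Here $1<s<r$. Let $\chi\in C_c^\infty(0,b)$ vanish at the points $b-t_k$. Then \eqref{avg} gives $\Delta\phi_\chi\in L^s(\Omega)$, so $\phi_\chi\in W^{2,s}_{\mathrm{loc}}(\Omega)$.

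Assume that $\phi_\chi\ne0$. Choose an $L^s$-Lebesgue point $y_0$ of $\phi_\chi$ and of its derivatives of orders one and two, with $\phi_\chi(y_0)\ne0$. As $\delta\to0$, the functions $\phi_\chi(y_0+\delta\,\cdot)$ converge to the constant $\phi_\chi(y_0)$ in $W^{2,s}(B_1)$. Since $2s>d-1$, the space $W^{2,s}(\mathbb S^{d-1})$ embeds in $C(\mathbb S^{d-1})$. By Fubini's theorem, there are therefore arbitrarily small spheres about $y_0$ on which $|\phi_\chi|\ge|\phi_\chi(y_0)|/2$ a.e., and on which $\phi_\chi=0$ a.e.\ outside $K$. Such a sphere lies in the closed set $K$. As $\Omega\setminus K$ is connected, the ball it bounds also lies in $K$. This is a contradiction.

Thus $\phi=0$ almost everywhere, and finite energy gives $h=0$. Lemma \ref{ucp} and Theorem \ref{main} complete the proof.
\end{proof}

\begin{Ex}[Almost full volume]
Let $d\ge2$, let $N\subset\R$ be closed and nowhere dense, and put $K=\overline\Omega\cap N^d$. In each open cube with sides parallel to the axes, the complement of $N^d$ is dense and connected. Hence $\Omega\setminus K$ is connected. On almost every line parallel to the first axis, a function in $V_K$ is continuous and vanishes on a dense set. So $V_K=\{0\}$, and \eqref{P} is universally controllable. Taking $|\R\setminus N|$ small makes $|\Omega\setminus K|$ as small as we wish. By contrast, universal controllability fails when $K$ is a single closed ball in $\Omega$, however small.
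\end{Ex}

\begin{Ex}[Dependence on the growth rate]
Let $\Omega\subset\R^3$ be a ball, with $\overline\omega\subset\Omega$. Join the centre of $\omega$ by segments to a dense sequence of points of $\Omega$. Segments have zero capacity in $\R^3$. So there are functions $0\le\theta_i\in H^1(\R^3)$, equal to $1$ on a thin open tube in $\Omega$ about the $i$th segment, with $\sum_i\|\theta_i\|_{H^1}$ as small as we wish.

Let $K$ be $\overline\Omega$ with $\omega$ and the tubes removed. Then $K$ has empty interior and $\Omega\setminus K$ is connected. Fix a nonzero $\zeta\in C_c^\infty(\Omega\setminus\overline\omega)$. If the sum above is small enough, then $\zeta\,(1-\sum_i\theta_i)_+$ is a nonzero element of $V_K$. By Theorem \ref{porous}, every class of polynomial growth is controllable, but some class of faster growth is not.
\end{Ex}

\begin{Ex}[Membranes and cracks]
Let $d\ge2$ and $K=\partial\Omega\cup\Sigma_1\cup\dots\cup\Sigma_n$, where each $\Sigma_i\subset\overline\Omega$ is compact and locally contained in a Lipschitz graph. Let $\mu$ be surface measure on $K$. The $\Sigma_i$ may intersect, and they may separate $\omega$ from the rest of $\Omega$. We check (G), which gives universal controllability.

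Let $E\subset K$ be closed and nonempty. If $U_E$ is dense in $\Omega$, then $U_E=\Omega\setminus E$ has full measure, so $E$ is exposed to it. Otherwise $\Sigma=\Omega\cap\partial\overline{U_E}$ is a nonempty subset of $E$, and it disconnects every small neighbourhood of each of its points. By shrinking a relatively open piece of $\Sigma$ at most $n$ times, we find a ball $B\subset\Omega$ centred on $\Sigma$ such that, for each $i$, either $\Sigma\cap B\subset\Sigma_i$ or $\Sigma_i\cap B=\emptyset$.

A proper closed subset of a graph does not disconnect a cylinder about that graph. So near the centre of $B$, the sets $\Sigma$, $E$ and $K$ coincide with a single Lipschitz graph, and $U_E$ fills one side of it. By the trace theorem, this piece of $E$ is exposed to $U_E$.
\end{Ex}

\section{\textbf{Conclusion}}

For each convex growth bound, approximate controllability of the whole class of inequalities \eqref{P} is equivalent to a unique continuation property of the adjoint problem. Neither boundedness of the subdifferential nor smallness of the nonlocal coefficients is needed. For controls in a ball away from the nonlinearity, the criterion gives exact geometric conditions for rods and for porous solids with connected pores. For general measures in dimension $d\ge2$, we have shown only that condition (G) is sufficient. The proofs use compactness and give no estimate of the control cost.

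\end{document}
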